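# Rank Estimation from $\Theta(\mu rn\log\min\{\kappa,r\})$ Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the task of finding the exact rank of a matrix from randomly revealed entries. Keshavan and Oh showed that $C(\kappa)\,r$ entries per row suffice for rank $r$ and condition number $\kappa$, with $C(\kappa)$ at least quartic in $\kappa$. We determine the optimal dependence on all parameters. For $\mu$-incoherent $n\times n$ matrices with $\mu r\le n^{1-\zeta}$, where $\zeta>0$ is fixed, the number of entries per row that is necessary and sufficient has order $\mu r\log\min\{\kappa,r\}$. A polynomial-time reweighting algorithm achieves $\mu r\log\kappa$, and rank minimization achieves $\mu r\log r$. The matching lower bound shows that the condition number matters even for noiseless data and unlimited computation.

## 1 Introduction

Let $M$ be an $m\times n$ matrix of low rank, of which we see a random set of entries. Many completion algorithms, including OptSpace [1], take the rank of $M$ as an input. This paper asks how many entries are needed to find it. Completion requires observations in every row and therefore pays a factor $\log n$. Rank estimation need not pay this factor.

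### 1.1 Prior and related work

Write $\epsilon$ for the expected number of revealed entries divided by $\sqrt{mn}$. The remaining notation is defined in Section 2.

Keshavan and Oh [2, Proposition 3.1] read the rank from a gap in the spectrum of the trimmed observation matrix. Their proof requires
$$\epsilon>C\,r\max\{\xi^2,\ \xi^4\kappa^2,\ \kappa^4\},\qquad \xi=\frac{\sqrt{\alpha mn}\,\max_{ij}|M_{ij}|}{\sigma_1\sqrt r}.\tag{1}$$
Saade, Krzakala and Zdeborová [3] proposed a Bethe Hessian estimator, supported by statistical physics calculations for random factors. Bordenave, Coste and Nadakuditi [4] and Stephan and Massoulié [5] proved that non-backtracking spectra detect the singular values above a Kesten–Stigum threshold, for bounded or slowly growing rank. Placing $\sigma_r$ above that threshold costs a factor $\kappa^2$ in the worst case.

Other guarantees avoid polynomial dependence on $\kappa$ but contain $\log n$. This is so for rank determination of generic matrices [6] and for the multiscale completion methods of [7, 8]. The strongest completion results are due to Hariri [9, 10] and Yan et al. [11]. For square matrices they recover $M$, and hence its rank, when $\epsilon\ge C\mu r\log n$, which is optimal for completion. Gamarnik, Li and Zhang [12] obtain approximate completion from $O(n)$ entries, with constants polynomial in $\mu$, $r$ and $\kappa$.

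### 1.2 Contributions and outline

Let $\epsilon^*$ be the infimum of the $\epsilon$ for which some estimator finds, with probability at least $2/3$, the rank of each $\mu$-incoherent $n\times n$ matrix with rank between $1$ and $r$ and condition number at most $\kappa$.

**Theorem 1.1.** *Fix $\zeta\in(0,1)$. Let $n\ge n_0(\zeta)$, $r\ge2$, $\kappa\ge2$, $\mu\ge11$ and $\mu r\le n^{1-\zeta}$. Then*
$$c\,\mu r\log\min\{\kappa,r\}\ \le\ \epsilon^*\ \le\ C(\zeta)\,\mu r\log\min\{\kappa,r\}.$$
*At the upper bound the error probability is at most $n^{-3}$. When $\epsilon\ge C(\zeta)\mu r\log\kappa$, the rank can be found in polynomial time.*

Thus the best constant $C(\kappa)$ that is valid for all ranks has order $\mu\log\kappa$. The theorem follows from Propositions 3.1, 3.2 and 4.1. The two upper bounds also hold for rectangular matrices. Our estimator for the $\log r$ bound is not known to run in polynomial time, and our constants are far too large for practical use.

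Section 2 fixes the model. Section 3 describes the two estimators and states their guarantees. Section 4 gives the lower bound. The proofs are in the appendices.

## 2 The model definition

Assume $m\ge n$, and put $\alpha=m/n$ and $N=m+n$. The matrix $M=U\Sigma V^T$ is deterministic and has rank $r\ge1$. The factors $U$ and $V$ have orthonormal columns, and the singular values satisfy $\sigma_1/\sigma_r\le\kappa$. We call $M$ *$\mu$-incoherent* if the rows of its factors satisfy
$$\|U_i\|^2\le \mu r/m,\qquad \|V_j\|^2\le \mu r/n .$$
Each position belongs to the revealed set $E$ independently with probability $p=\epsilon/\sqrt{mn}$. An estimator receives $p$, $E$ and the exact entries on $E$.

We write $\|\cdot\|$ for Euclidean and operator norms, $X_i$ for the $i$th row of $X$, $D_a$ for $\mathrm{diag}(a)$, and $I_S$ for the coordinate projector on a set $S$. The letters $c,C$ denote positive constants, absolute unless an argument is shown.

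## 3 Algorithm

It is convenient to work with the symmetric matrix of rank $2r$
$$\mathbf M=\begin{pmatrix}0&M\\M^T&0\end{pmatrix},\qquad\text{and with}\qquad M_a=D_a\mathbf MD_a,\quad a\in(0,1]^N .$$
Positive weights $a$ preserve the rank. The algorithm maintains an estimate of $M_a$ and halves its operator-norm error in each round.

Each round samples entries at a rate only of order $\mu r/n$, so it can fail on a constant fraction of the rows. Discarding those rows for good would lose too much over $\log\kappa$ rounds. We lower their weights instead, and raise them again when their residuals recover. Each log-weight is then controlled by a random walk with drift towards zero.

Working through the scales of the spectrum is familiar from [7, 8]. Testing for rows with a large residual is used by Kelner et al. [13].

### 3.1 Reweighting

Fix
$$K=2^{10},\quad L=2^{16},\quad \gamma=2^{-22},\quad G=(12L)^2,\quad B=2^{12}L^2 .$$
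A small constant $\tau=\tau(\zeta)$ and a large constant $d=d(\zeta)$ are chosen in Appendix A. Given a parameter $\theta$, put $q=d\theta$. A *batch* is a subset of $[N]^2$ containing each ordered pair independently with probability $q$.

A state consists of weights $a$, a scale $\eta$, and two symmetric estimates $X,Y$ of $M_a$. The estimate $Y$ is accurate in operator norm, while $X$ is also accurate on most individual rows.

> **Round**
>
> **Input:** a state $(a,X,Y,\eta)$ and the entries of $\mathbf M$ on two batches $E',E''$.
>
> 1. Find a symmetric $P$ satisfying the following constraints (take $P=0$ if none is found):
> $$0\preceq P\preceq I,\quad P_{ii}\le4\theta,\quad \|Y(I-P)\|\le2K\eta,\quad K^2\eta^2P\preceq2Y^2+5\eta^2I .$$
> 2. Let $\Delta=M_a-X$, and let $\bar\Delta$ be $\Delta$ with entries clipped to $[-B\theta\eta,B\theta\eta]$. Set
> $$\mathcal A=\Big\{i:\sum_{j:(i,j)\in E'}\bar\Delta_{ij}^2\le Gq\theta\eta^2/2\Big\}.$$
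> 3. Let $Z_{ij}=\bar\Delta_{ij}/q$ on $E''\cap\mathcal A^2$ and $Z_{ij}=0$ elsewhere. Set
> $$\mathcal B=\{i\in\mathcal A:\ \|Z_i\|\le\tau\eta/2,\ \|(Z^T)_i\|\le\tau\eta/2,\ \|Z_iP^{1/2}\|\le13L\sqrt\theta\,\eta\}.$$
> 4. Put $H=(X+I_{\mathcal B}Z)P$, $\ X'=H+H^T-PYP$ and $\ Y'=X+\frac12I_{\mathcal B}(Z+Z^T)I_{\mathcal B}$.
> 5. Put $b_i=\min\{2,1/a_i\}$ for $i\in\mathcal B$, and $b_i=\gamma$ otherwise.
>
> **Output:** $\big((a_ib_i)_i,\ D_bX'D_b,\ D_bY'D_b,\ \eta/2\big)$.

To *run from scale $\eta_0$* means to start with $a\equiv1$, $X=Y=0$ and $\eta=\eta_0$, using new batches in each round.

### 3.2 Estimating the rank

Set
$$T=\lceil\log_2\kappa\rceil+7,\qquad \theta=\min\Big\{\frac{p}{4d(T+4)},\ N^{-\zeta}\Big\}.$$
Since $4(T+4)q\le p$, we can generate $4(T+4)$ independent Bernoulli$(q)$ subsets of $[m]\times[n]$ inside $E$. To do so, thin $E$ to the rate of their union and allocate each surviving entry by the conditional law. Two such subsets, with simulated samples of the zero blocks of $\mathbf M$, make one batch.

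> **Algorithm 1: Reweighted Rank Estimation**
>
> **Input:** the revealed entries, $p$, $\zeta$ and the bound $\kappa$.
>
> 1. Let $\eta_0$ be the least integer power of two that is at least $2N\max_E|M_{ij}|$. If this maximum is zero, return $0$.
> 2. Run four rounds from scale $\eta_0$. If $\|Y\|\le\eta_0/8$, halve $\eta_0$ and repeat this step on the same eight batches, making at most $\log_2(8N)$ trials.
> 3. Run $T$ rounds from scale $\eta_0$ on the remaining batches.
>
> **Output:** half the number of singular values of $Y$ that exceed $2^{-T}\eta_0$.

**Proposition 3.1.** *Let $M$ be $\mu$-incoherent with $\mu r/n\le N^{-\zeta}$. If*
$$\epsilon\ge C(\zeta)\sqrt\alpha\,\mu r\log(2\kappa),\tag{2}$$
*then, with probability at least $1-N^{-3}$, Algorithm 1 returns $r$ after $\mathrm{poly}(N,\log\kappa)$ arithmetic operations.*

The proof is in Appendix A. The algorithm needs neither $\mu$ nor $r$. Remark A.3 also removes the input $\kappa$ when $\kappa\le N^{\zeta/4}$.

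To compare (2) with (1), note that $\sigma_r^2\|U_i\|^2\le n\max_{ij}M_{ij}^2$, with an analogous bound for $V$. One may therefore take $\mu=\xi^2\kappa^2/\alpha$. Then
$$\sqrt\alpha\,\mu\log(2\kappa)\le\xi^2\kappa^3\le\max\{\xi^4\kappa^2,\kappa^4\},$$
so (1) implies (2) up to the constant.

### 3.3 An estimator for ill-conditioned matrices

When $\kappa$ is very large, we use the least rank of a completion:
$$\hat r_{\min}=\min\{\operatorname{rank}X:\ X_{ij}=M_{ij}\text{ for all }(i,j)\in E\}.$$

**Proposition 3.2.** *Let $M$ be $\mu$-incoherent, with any condition number. If $\epsilon\ge C\sqrt\alpha\,\mu r\log(2r)$, then $\hat r_{\min}=r$ with probability at least $1-e^{-n/(\mu r)}$.*

The closest earlier result is [11, Theorem B.1], which uses peeling and zero patterns to prove uniqueness of the completion when $\epsilon\ge C\mu r\log n$. At our sampling rate the completion need not be unique. The proof is in Appendix B.

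## 4 A matching lower bound

**Proposition 4.1.** *Let $m=n$, $r\ge2$, $\kappa\ge2$, $11\le\mu\le n/r$ and $p\le1/2$. Suppose $\epsilon\le c\,\mu r\log\min\{\kappa,r\}$. Then every estimator, possibly randomized, errs with probability at least $0.45$ on some $\mu$-incoherent matrix of rank $r-1$ or $r$ with condition number at most $\kappa$.*

The reason is that a column misses a fraction $e^{-O(\epsilon/\mu r)}$ of the strong directions of a block matrix. Its coefficients in those directions act as noise, and this noise can hide a weak direction. The proof is in Appendix C.

## Appendix A. Proof of Proposition 3.1

We take $N$ large in terms of $\zeta$. For bounded $N$, a large $C(\zeta)$ makes (2) incompatible with $p\le1$. The proposition rests on the following lemma.

**Lemma A.1.** *Suppose $\mu r/n\le\theta\le N^{-\zeta}$ and $\eta_0\ge\sigma_1$. After $t\le N$ rounds from scale $\eta_0$, with probability at least $1-N^{-8}$,*
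$$\|M_a-Y\|\le2^{-t}\eta_0\qquad\text{and}\qquad \tfrac12\sigma_k(\mathbf M)\le\sigma_k(M_a)\le\sigma_k(\mathbf M)\ \text{ for all }k .$$

*Proof of Proposition 3.1.* Condition (2) gives $\theta\ge\mu r/n$, and hence $T+4\le N$.

We have $|M_{ij}|\le\theta\sigma_1$. Entries of magnitude below $\sigma_1/(2N)$ contribute at most $\sigma_1^2/16$ to $\|M\|_F^2\ge\sigma_1^2$. So at least $1/(2\theta^2)$ entries have magnitude at least $\sigma_1/(2N)$. The set $E$ misses all of them with probability at most $e^{-1/(2\theta)}$. Otherwise, step 1 gives $\eta_0\in[\sigma_1,4N\sigma_1]$.

Apply Lemma A.1 with $t=4$ to every power of two $\eta_0$ in this interval. It gives
$$\sigma_1/2-\eta_0/16\le\|Y\|\le\sigma_1+\eta_0/16 .$$
Step 2 therefore stops if $\eta_0<2\sigma_1$, and does not stop if $\eta_0\ge16\sigma_1$. It ends with $\sigma_1\le\eta_0\le16\sigma_1$.

Step 3 uses independent batches, and $\eta=2^{-T}\eta_0\le\sigma_r/8$. Lemma A.1 and Weyl's inequality give $\sigma_{2r}(Y)>\eta\ge\sigma_{2r+1}(Y)$. The total failure probability is at most $N^{-3}$. The running time is checked in Step 2 of Section A.2. ∎

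### A.1 Two concentration bounds

We use the following consequence of the matrix Chernoff bound [14, Theorem 1.1]. Let $Q_i$ be independent positive semidefinite matrices of dimension at most $N$ and norm at most $R_0$. Then, with probability at least $1-N^{-10}$,
$$\Big\|\sum Q_i\Big\|\le2\Big\|\sum\mathbb EQ_i\Big\|+11R_0\log N .\tag{3}$$

The next lemma adapts the non-backtracking method of Benaych-Georges, Bordenave and Knowles [15]. It allows rows of large variance, provided that they are rarely retained.

**Lemma A.2.** *Let $W$ be a symmetric $N\times N$ matrix with independent centered entries on and above the diagonal. Assume $|W_{ij}|\le1$ and $s_{ij}=\mathbb EW_{ij}^2\le N^{-\zeta}$, and put $v_i=\sum_js_{ij}$. Let $\mathcal A$ be independent of $W$ and contain each $i$ independently with probability $\pi_i$, where $\pi_i\le e^{-v_i}$ whenever $v_i>1$. With probability at least $1-N^{-10}$, we have $\|I_SWI_S\|\le C_1(\zeta)$ for every $S\subseteq\mathcal A$ such that $\|W_iI_{\mathcal A}\|\le1$ for all $i\in S$.*

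*Proof.* Remove the diagonal, which costs at most $1$, and put $F=I_{\mathcal A}WI_{\mathcal A}$. On ordered pairs of distinct indices define
$$(\Phi y)_{ij}=\sum_{l\ne i,j}F_{jl}\,y_{jl}.$$
Let $\ell=\lceil\log N\rceil$. Then $\mathbb E\|\Phi^\ell\|_F^2\le N\sum|\mathbb E\prod F_e|$. The sum is over pairs of non-backtracking walks of length $\ell$ with the same start and the same last edge, and the product is over their $2\ell$ steps.

A term vanishes unless each edge is used at least twice. The union graph is then connected, with at most $\ell$ edges and at most two leaves. Let $g\le\ell$ be its number of edges outside a spanning tree. Since $\sum(\deg-2)=2g-2$, every degree is at most $2g+2$.

Each step follows an old edge, reaches a new vertex, or takes a new edge to an old vertex. The last case occurs $g$ times. Up to relabeling, there are therefore at most $(2g+4)^{2\ell}(\ell+1)^g$ pairs of walks.

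A labeled pair contributes at most $\prod_{\rm vertices}\pi_x\prod_{\rm edges}s_e$. Bound each non-tree edge by $N^{-\zeta}$, and sum over labels from the leaves of a rooted spanning tree. A vertex with $k$ children contributes at most $\max_x\pi_xv_x^k\le\max\{1,k\}^k\le(2g+2)^k$. The root has $N$ labels. As $(\ell+1)N^{-\zeta}\le e^{-\zeta\ell/2}$,
$$\mathbb E\|\Phi^\ell\|_F^2\le N^2\sum_{g=0}^{\ell}\big[(2g+4)^3e^{-\zeta g/2}\big]^\ell\le C(\zeta)^\ell .$$
By Markov's inequality, with probability at least $1-N^{-10}$ the spectral radius of $\Phi$ is less than some $\lambda=\lambda(\zeta)\ge2$.

For real $|z|\le1/\lambda$, define a symmetric matrix $\Psi(z)$ by
$$\Psi_{ij}=\frac{-zF_{ij}}{1-z^2F_{ij}^2}\quad(i\ne j),\qquad \Psi_{ii}=1+\sum_j\frac{z^2F_{ij}^2}{1-z^2F_{ij}^2}.$$
Suppose $\Psi(z)x=0$, and put $y_{ij}=(x_j-zF_{ij}x_i)/(1-z^2F_{ij}^2)$. Then
$$z\sum_{l\neq j}F_{jl}y_{jl}=x_j=y_{ij}+zF_{ij}y_{ji},$$
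so $z\Phi y=y$. This forces $y=0$ and $x=0$. Since $\Psi(0)=I$, continuity gives $\Psi(\pm1/\lambda)\succ0$.

Row $i$ of $\Psi(z)-I+zF$ has absolute sum at most $2z^2\|F_i\|^2$. Restricting to $S$ yields $\|I_SFI_S\|\le\lambda+2/\lambda$. ∎

### A.2 Proof of Lemma A.1

Choose
$$\tau=\frac1{32C_1(\zeta)},\qquad \beta=2^{-48/\zeta},\qquad\delta=\beta^{414},$$
and then choose $d\ge 8B^2/\tau^2$ sufficiently large.

Let $u_i$ be the rows of $\mathrm{diag}(U,V)$, written as column vectors. Then $\|u_i\|^2\le\theta$ and $\sum u_iu_i^T=I$. Define
$$\operatorname{mass}(S)=\Big\|\sum_{i\in S}u_iu_i^T\Big\|.$$
When discussing one round we normalize $\eta=1$ and put
$$\rho_i=\frac{\|\Delta_i\|}{\sqrt\theta},\qquad\Gamma_i=\frac{\|\bar\Delta_i\|^2}{\theta}\le\rho_i^2,\qquad w_i=(Z_i-\bar\Delta_iI_{\mathcal A})P^{1/2}\quad(i\in\mathcal A).$$
Call a state *sound* if it has the following three properties.

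- **(S1)** $\operatorname{mass}\{i:a_i<1\}\le1/2$ and $\max_i\rho_i\le6LN^{\zeta/4}$.
- **(S2)** $\|M_a-Y\|\le1$.
- **(S3)** $\Delta=A+A^T$, where $\|A\|\le L$ and every column of $A$ has norm at most $L\sqrt\theta$.

The initial state is sound, with $A=\mathbf M/2$ and $\rho_i\le1$. In a sound state $I/2\preceq\sum a_i^2u_iu_i^T\preceq I$, which gives the claimed bounds on $\sigma_k(M_a)$. It remains to show that soundness persists.

**Step 1: rare events.** The statistic tested in step 2 of a round, divided by $q\theta$, is a sum of independent terms in $[0,B^2/d]$ with mean $\Gamma_i$. Let $\pi_i$ be the conditional probability that $i\in\mathcal A$. The scalar Chernoff bound gives
$$\pi_i\le e^{-\Gamma_id/(8B^2)}\le e^{-\Gamma_i}\ \text{ if }\Gamma_i>G,\qquad\text{so }\ \pi_i\Gamma_i\le G\ \text{ for all }i.\tag{4}$$
We say that $i$ has an *accident* in this round in three cases:

1. Either $\Gamma_i\le G/4$ and $i\notin\mathcal A$, or $\Gamma_i>G$ and $i\in\mathcal A$.
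2. We have $i\in\mathcal A$ and $\Gamma_i\le G$, and either $\|Z_i\|>\tau/2$ or $\|w_i\|>\sqrt\theta$.
3. We have $i\in\mathcal A$, $\Gamma_i\le G$ and $\|(Z^T)_i\|>\tau/2$.

Condition on the past, and for types 2 and 3 also on $E'$. Accidents of a fixed type are then independent over $i$. Each has probability at most $\delta$ once $d$ is large. For type 1 this follows from (4) and Chebyshev's inequality. For types 2 and 3 it follows from Markov's inequality and
$$\mathbb E\|Z_i\|^2\le G/d,\qquad\mathbb E\|(Z^T)_i\|^2\le G/d,\qquad\mathbb E\|w_i\|^2\le4\theta G/d .$$
None of this requires soundness.

Using auxiliary randomness, declare extra accidents so that each conditional probability is exactly $\delta$. The indicators of each fixed type are now i.i.d. over indices and rounds.

For an integer $y\ge1$, let $S_t(y)$ be the set of $i$ with the following property: for some type and some $1\le k\le t$, at least $(k-1+y)/414$ of the rounds $t-k+1,\dots,t$ have an accident of that type at $i$. For a fixed type, these events are independent over $i$ and have probability at most $\sum_{k\ge1}2^k\beta^{k-1+y}\le4\beta^y$. By (3) and a union bound, with probability $1-O(N^{-9})$ we have, in all rounds,
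$$\operatorname{mass}S_t(1)\le24\beta+33\theta\log N\le\frac1{4K^2},\qquad S_t\big(\lceil\tfrac\zeta4\log_2N\rceil\big)=\emptyset .\tag{5}$$

**Step 2: the matrix $P$.** From now on the current state is sound. The projector $\Pi$ on the range of $M_a$ satisfies $\Pi_{ii}\le2\theta$ and $\|I_S\Pi\|^2\le2\operatorname{mass}(S)$.

Let $P_*\preceq\Pi$ be the spectral projector of $M_a$ for eigenvalues of modulus at least $K$. Then
$$\|Y(I-P_*)\|\le K+1,\qquad K^2P_*\preceq M_a^2\preceq2Y^2+2I,$$
so $P_*$ is feasible. For $\nu=c\min\{\theta,1/(1+\|Y\|)\}$, the ball of radius $\nu$ around $(1-2\nu)P_*+\nu I$ is also feasible. In Algorithm 1 we have $\|Y\|\le1+2^T$. The ellipsoid method therefore finds a feasible $P$ in $\mathrm{poly}(N,\log\kappa)$ operations. The other steps are standard linear algebra.

Now let $P$ be any feasible point. A unit vector $x$ in the kernel of $M_a$ has $\|Yx\|\le1$, so $x^TPx\le7/K^2$. Hence
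$$\|M_a(I-P)\|\le3K,\qquad\|I_SP^{1/2}\|\le\sqrt{2\operatorname{mass}(S)}+3/K .\tag{6}$$

Put $N_0=(I-P)M_a(I-P)+P(Y-M_a)P$. We have $M_a(I-P)e_j=M_a(\Pi e_j-Pe_j)$ and $\|Pe_j\|\le2\sqrt\theta$. So column $j$ of $N_0$ has norm at most $(3K(\sqrt2+2)+2)\sqrt\theta$. Thus
$$\|N_0\|\le11K,\qquad\|N_0e_j\|\le11K\sqrt\theta .\tag{7}$$

**Step 3: three norm estimates.** Let $R=I_{\mathcal A}(\Delta-\bar\Delta)I_{\mathcal A}$. We claim that, with conditional probability $1-O(N^{-10})$,
$$\|R\|\le\frac1{32},\qquad\Big\|I_{\mathcal B}\Big(\frac{Z+Z^T}2-\bar\Delta\Big)I_{\mathcal B}\Big\|\le\frac1{32},\qquad\Big\|\sum_{i\in\mathcal B}w_i^Tw_i\Big\|\le1 .\tag{8}$$
In every use of (3) below, (S1) bounds the summands by $O(N^{-\zeta/2})$.

*First estimate.* Write $\Delta-\bar\Delta=\Omega\circ\Delta$, an entrywise product in which $\Omega$ is symmetric, takes values in $[0,1]$, and is supported on the clipped entries. Row $i$ has $k_i\le\Gamma_i/(B^2\theta)$ clipped entries. The row $y_i=(\Omega\circ A)_i$ satisfies
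$$\|y_i\|\le(\rho_i+L)\sqrt\theta,\qquad y_i^Ty_i\preceq k_i\,\mathrm{diag}\big((A_{ij}^2)_j\big),$$
where the second bound is Cauchy–Schwarz. By (4) and (S3), $\sum\pi_iy_i^Ty_i\preceq(GL^2/B^2)I$. Now (3) gives
$$\|R\|\le2\|I_{\mathcal A}(\Omega\circ A)\|\le2\sqrt{2GL^2/B^2+o(1)}\le1/32 .$$

*Second estimate.* Let $\tilde Z$ equal $\bar\Delta/q$ on all of $E''$ and zero elsewhere. Put
$$W=\tau^{-1}\big((\tilde Z+\tilde Z^T)/2-\bar\Delta\big).$$
Its entries are bounded by $B/(d\tau)\le1$, and their variances by $B^2\theta/(d\tau^2)\le\theta$. Also $v_i\le\Gamma_i/(d\tau^2)\le\Gamma_i/G$, so (4) gives the hypothesis on $\pi_i$ in Lemma A.2. For $i\in\mathcal B$ we have $\|W_iI_{\mathcal A}\|\le\frac12+\rho_i\sqrt\theta/\tau\le1$. The lemma gives the bound $\tau C_1=1/32$.

*Third estimate.* Given $\mathcal A$, the $w_i$ are independent, and
$$\sum_{i\in\mathcal A}\mathbb E[w_i^Tw_i\mid\mathcal A]\preceq\frac1d\sum_{j\in\mathcal A}\Gamma_jP^{1/2}e_je_j^TP^{1/2}.$$
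The matrix $P$ was chosen before $\mathcal A$. By (3) and (4), the right side therefore has norm at most $3G/d$ with probability at least $1-N^{-10}$. For $i\in\mathcal B$ we have $\|w_i\|\le(13L+\rho_i)\sqrt\theta$. Apply (3) again, to $w_i^Tw_i$ times the indicator of this inequality. The resulting bound is $6G/d+o(1)\le1$.

**Step 4: (S2) and (S3) persist.** Assume (8) and
$$\operatorname{mass}(\mathcal A^c)\le1/(2K^2).\tag{9}$$
Then (6) gives $\|I_{\mathcal A^c}P^{1/2}\|\le4/K$.

On $\mathcal B^2$, the matrix $M_a-Y'$ has norm at most $1/16$ by (8). Elsewhere it equals $\Delta$, and $\|\Delta\|\le2L$. Hence
$$\|D_b(M_a-Y')D_b\|\le\tfrac14+10\gamma L<\tfrac12 ,$$
which is (S2) at the new scale.

Put $\Xi=(\Delta-I_{\mathcal B}Z)P^{1/2}$. Expanding the definition of $X'$ gives
$$M_a-X'=N_0+\Xi P^{1/2}+P^{1/2}\Xi^T .$$
For $i\in\mathcal B$,
$$\Xi_i=\Delta_iI_{\mathcal A^c}P^{1/2}+R_iP^{1/2}-w_i .\tag{10}$$
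For $i\notin\mathcal B$ we have $\Xi_i=\Delta_iP^{1/2}$. Therefore
$$\|D_b\Xi\|\le2L\gamma+2(8L/K+2)\le2K .$$
In units of the new scale, the new residual is $A^++(A^+)^T$, where
$$A^+=D_b(N_0+2\Xi P^{1/2})D_b .$$
By (7), both $\|A^+\|$ and the column norms of $A^+$ divided by $\sqrt\theta$ are at most $44K+8\|D_b\Xi\|\le60K\le L$. This is (S3).

Adding the norms of row $i$ and column $i$ of $A^+$, we also obtain
$$\rho_i^+\le2L+4b_i\|\Xi_i\|/\sqrt\theta .\tag{11}$$

**Step 5: the weights recover.** We apply (11) in three cases.

- If $i\notin\mathcal B$, then $\rho_i^+\le2L+4\gamma\rho_i$.
- If $i\in\mathcal B$, then $\|\Xi_i\|\le(\rho_i+13L)\sqrt\theta$, so $\rho_i^+\le106L+8\rho_i$.
- If $i\in\mathcal B$ has no accident, then $\Gamma_i\le G$ and $\|w_i\|\le\sqrt\theta$. As $R_i$ has at most $k_i$ nonzero entries, $\|R_iP^{1/2}\|\le\sqrt{4\theta k_i}\,\|\Delta_i\|\le\|\Delta_i\|/K$. Now (10) gives $\rho_i^+\le2L+8(5\rho_i/K+1)$.

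Thus $\rho_i^+\le32\max\{6L,\rho_i\}$ always. Without an accident,
$$\rho_i^+\le3L+\rho_i/4\le\max\{6L,\rho_i/2\}.$$

Let $h_i$ be the least integer $h\ge0$ with $\rho_i\le6L\cdot2^h$, and define the nonnegative integer
$$x_i=\log_2(1/a_i)+23h_i .$$
Initially $x_i=0$. If $h_i=0$ and there is no accident, then $\Gamma_i\le G/4$ and $i\in\mathcal B$. So, without an accident, a weight is lowered only when $h_i\ge1$. In that case the first term of $x_i$ rises by $22$ and the second falls by at least $23$. For $i\in\mathcal B$ without an accident, each positive term decreases. In every case $x_i$ rises by at most $22+5\cdot23=137$. Hence
$$x_i^+\le\max\{x_i-1,0\}+138\cdot\mathbf 1\{i\text{ has an accident}\}.$$
Iterating over $t$ rounds shows that, for some $1\le k\le t$, the value $x_i$ is at most $138$ times the number of accidents in the last $k$ rounds, minus $k-1$. There are three types of accident, so after round $t$,
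$$\{i:x_i\ge y\}\subseteq S_t(y)\qquad\text{for all integers }y\ge1.\tag{12}$$

**Step 6: induction.** Assume (5), and assume (8) in every round that starts from a sound state. These events hold together with probability at least $1-N^{-8}$.

Suppose that the conclusions of Steps 4 and 5 hold through round $t$, and that the state is sound. In round $t+1$, an index outside $\mathcal A$ either has $h_i\ge1$ or has an accident of type 1. So $\mathcal A^c\subseteq S_t(1)\cup S_{t+1}(1)$, and (5) implies (9). Steps 4 and 5 then give (S2), (S3) and (12) for the new state. Finally, (5) and (12) give (S1). ∎

**Remark A.3 (unknown $\kappa$).** Suppose $\kappa\le N^{\zeta/4}$, and increase $C(\zeta)$ in (2). For each guess $\kappa'=1,2,4,\dots$ up to $2N^{\zeta/4}$, run Algorithm 1 with $T+12$ in place of $T$. Compute $P$ from its final state as in step 1 of a round. Let $\theta_0$ and $\eta_0$ be the values of $\theta$ and $\eta_0$ for $\kappa'=1$.

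Let $\tilde M$ be the unbiased rescaled sample of $\mathbf M$ on a separate batch of rate $\theta_0$. The matrix $PD_a(\tilde M-\mathbf M)D_aP$ is a sum of independent centered terms of norm at most $4\theta_0\sigma_1$, with variance parameter at most $4\theta_0\sigma_1^2$. By the matrix Bernstein inequality [14, Theorem 1.6], its norm is at most $N^{-\zeta/3}\eta_0$ for all guesses, with high probability.

So $PD_a\tilde MD_aP$ never has more than $2r$ singular values above this level. It has exactly $2r$ when $\kappa\le\kappa'<2\kappa$, because then $\|PM_aP-M_a\|\le6K\eta\le\sigma_r/4$. Half the largest count is therefore $r$.

## Appendix B. Proof of Proposition 3.2

We count low-rank matrices through sparse bases, an idea from work on the minrank of random graphs [16, 17]. Auxiliary notation is local to this appendix.

Put $s=\lfloor n/(\mu r)\rfloor$. The hypothesis gives $s\ge1$ and $ps\ge C'\log(2r)$, with $C'$ as large as we wish.

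Suppose a set $S$ of rows of $U$ spans a subspace of codimension $k$. Projecting all rows on its orthogonal complement and summing squared norms gives $k\le|S^c|/s$. Edmonds' theorem [18] states that a matroid of rank $r$ has $s$ disjoint bases exactly when $|S^c|\ge s(r-\operatorname{rank}S)$ for every $S$. So $M$ has $s$ disjoint row bases and, likewise, $s$ disjoint column bases.

From now on, restrict $M$ to these $rs$ rows and $rs$ columns. Every row basis meets every column basis in an invertible block. Choosing the bases that lose the fewest elements shows that
$$\operatorname{rank}M_{I\times J}\ge r-(|I^c|+|J^c|)/s .\tag{13}$$

The first lemma is an application of double sampling [19].

**Lemma B.1.** *Let $(f_e)_{e\in\Omega}$ be polynomials of degree at most $h\ge1$ in $D$ variables. Sample each $e$ independently with probability $p$, and let $8/p\le W\le|\Omega|$. The probability that some $x$ makes all sampled $f_e(x)$ vanish, while at least $W$ of the $f_e(x)$ are nonzero, is at most*
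$$2\,(80h|\Omega|/W)^De^{-pW/5}.$$

*Proof.* Let $E_1$ be the sample, let $E_2$ be an independent copy, and let $F$ be their symmetric difference. Given a witness $x$ for $E_1$, Chebyshev's inequality shows that $E_2$ contains at least $pW/2$ of its nonzero positions with probability at least $1/2$.

Given $F$, its elements are assigned to $E_1$ or $E_2$ by fair coins. So a fixed pattern with at least $pW/2$ nonzero positions in $F$ avoids $E_1$ with probability at most $2^{-pW/2}$.

By the theorem of Rónyai, Babai and Ganapathy [20], the polynomials indexed by $F$ have at most $\binom{h|F|+D}{D}$ zero patterns. With $\lambda=W/(40h|\Omega|)$, this number is at most
$$\lambda^{-D}(1+\lambda)^{h|F|+D}\le(2/\lambda)^De^{\lambda h|F|}.$$
Finally, $\mathbb Ee^{\lambda h|F|}\le e^{4p|\Omega|\lambda h}=e^{pW/10}$. Multiplying the bounds proves the lemma. ∎

For a set $J$ of columns, let $\mathcal V_J$ be the row space of $M$ restricted to $J$.

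**Lemma B.2.** *With probability at least $1-\frac12e^{-2s}$, the following holds for every integer $1\le k\le r$ and every $J$ with $|J^c|\le ks$. Let $Z$ vanish on $E$, and suppose that its rows, restricted to $J$, span at most $k$ dimensions modulo $\mathcal V_J$. Then $Z_{I'\times J'}=0$ for some $I'$ and $J'\subseteq J$ with $|I'^c|\le ks/12$ and $|J\setminus J'|\le ks/12$.*

*Proof.* We show that any counterexample belongs to a polynomial family with few parameters, and then apply Lemma B.1.

*Pruning.* Consider the span of $\mathcal V_J$ and the restricted rows of $Z$. While it has a subspace of some dimension $j\ge1$ supported on fewer than $js/48$ columns, delete those columns. Each deletion lowers the dimension by at least $j$.

Let $u$ be the total loss of dimension. The initial dimension is at most $r+k$, and by (13) the final one is at least $r-k-u/48$. Thus $u\le3k$. The remaining column set $J'$ has $|J\setminus J'|\le ks/16$, and in the restricted space
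$$\text{every subspace of dimension }j\text{ has support of size at least }js/48 .\tag{14}$$
We now work on the columns $J'$. Suppose that $Z$ has $t_0>ks/12$ nonzero rows there.

*A sparse row basis.* Order these rows by increasing number of nonzero entries. Call a row *new* if it lies outside the span of $\mathcal V_{J'}$ and the earlier rows. Let $f(t)\le k$ count the new rows among the first $t$.

Choose $t\in\{0,\dots,t_0\}$ maximizing $24t/s-f(t)$. Comparison with $t_0$ gives $t>ks/24$. Comparison with $t'\le t$ gives
$$f(t)-f(t')\le24(t-t')/s .\tag{15}$$
Let $Z'$ consist of the first $t$ rows, let $W$ be its number of nonzero entries, and put $\Lambda=W/s$. By (14),
$$t\le48\Lambda,\qquad ks\le1152\Lambda .$$
For each integer $y\ge0$, the rows of $Z'$ with more than $y$ nonzero entries form a final segment. Apply (15) to this segment and sum over $y$. It follows that the new rows of $Z'$ have at most $24\Lambda$ nonzero entries in total.

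*A sparse column basis.* Let $\mathcal C$ be the span of $\mathcal V_{J'}$ and the rows of $Z'$. A *coordinate basis* is a set $S\subseteq J'$ for which restriction $\mathcal C\to\mathbb R^S$ is bijective. Give each column a weight equal to its number of nonzero entries in $Z'$.

Build a coordinate basis $S_0$ greedily, in order of increasing weight. Its number of columns of weight above $y$ is the dimension of the subspace of $\mathcal C$ supported on columns of weight above $y$. By (14), this is at most $48/s$ times the number of such columns. Summing over $y$ shows that $S_0$ has weight at most $48\Lambda$.

By Markov's inequality, one of the $s$ fixed column bases of $M$ has at most $6k$ columns outside $J'$ and weight at most $3\Lambda$ inside $J'$. Its coordinates in $J'$ are independent on $\mathcal C$. Extend them to a coordinate basis $S$ using elements of $S_0$. Since $\dim\mathcal C\le r+k$, at most $7k$ elements are added. The weight of $S$ is at most $51\Lambda$.

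*Counting.* For a fixed $W$, a *template* records seven items:

- the set $J'^c$;
- the set of rows of $Z'$, and the subset of new rows;
- the chosen fixed column basis, and the elements added to it;
- the support of the new rows, and the support of $Z'$ on $S$.

Put $u_0=10^4\Lambda$. Each item is a subset of size at most $u_0$ of a ground set of size at most $ru_0$ determined by the earlier items. For the last two items, the ground sets have sizes at most $f(t)rs\le24tr$ and $2tr$. Each item therefore has at most $(er)^{u_0}$ choices, and there are at most $(2r)^{C\Lambda}$ templates.

Fix a template, and treat the entries on its two supports as variables. There are $D\le75\Lambda$ of them. Form a matrix $Q$ whose rows are a fixed basis of $\mathcal V_{J'}$ followed by the new rows. Write $Q_S$ and $Z'_S$ for the restrictions to the columns $S$. The entries of
$$Z'_S\operatorname{adj}(Q_S)\,Q$$
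are polynomials of degree at most $3r$. At the true values of the variables, this matrix equals $\det(Q_S)Z'$, and $\det Q_S\ne0$. It then has $W$ nonzero entries, none of them in $E$.

Apply Lemma B.1 with $|\Omega|\le trs\le48rW$. Since $pW=ps\Lambda\ge C'\Lambda\log(2r)$ and $\Lambda\ge s/1152$, we have $pW\ge8$. The total probability for this $W$ is at most $(2r)^{C\Lambda}e^{-pW/5}\le e^{-pW/10}$. Summing over $W\ge s^2/1152$ gives at most
$$20s\,e^{-ps^2/11520}\le\tfrac12e^{-2s}.\qquad∎$$

*Proof of Proposition 3.2.* Assume the conclusion of Lemma B.2 for $M$ and for $M^T$. This has probability at least $1-e^{-2s}\ge1-e^{-n/(\mu r)}$.

Suppose that a matrix $X$ of rank below $r$ agrees with $M$ on $E$, and put $Z=M-X$. Choose $I,J$ with $Z_{I\times J}=0$ so as to minimize $w=|I^c|+|J^c|$. Then $w\le rs$. Since $M_{I\times J}=X_{I\times J}$, (13) gives $w\ge s$. Put $k=\lceil w/s\rceil$, so that $ks\le2w$.

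On the columns $J$, the row spaces of $X$ and $M$ share the row space of $M_{I\times J}$, which has dimension at least $r-k$. So Lemma B.2 applies. It gives a zero block $I_1\times J_1$ of $Z$ with
$$|I_1^c|\le ks/12,\qquad|J_1^c|\le13ks/12 .$$

By (13), $M_{I_1\times J_1}$ has rank at least $r-2k$. Apply the transposed lemma on the rows $I_1$, with parameter $\min\{r,2k\}$. It gives a zero block $I_2\times J_2$ with
$$|I_2^c|+|J_2^c|\le5ks/12<w .$$
This contradicts the minimality of $w$. Since $M$ itself is a completion, $\hat r_{\min}=r$. ∎

## Appendix C. Proof of Proposition 4.1

We construct priors on matrices of ranks $r-1$ and $r$ whose observation laws are within total variation distance $1/10$. Every test between them then has average error at least $0.45$. The comparison with an erasure model is in the spirit of information percolation [21].

Put
$$s=\Big\lceil\frac{10n}{\mu r}\Big\rceil,\qquad\lambda=2ps,\qquad k=\big\lfloor(\min\{\kappa,r\}/144)^{1/3}\big\rfloor .$$
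Then $rs\le n$ and $\lambda\le22c\log\min\{\kappa,r\}$. Suppose first that $k\ge k_0$, a large absolute constant. For small $c$ we have $\lambda\le\frac12\log k$.

**The priors.** Take $r$ disjoint groups of $s$ rows, and likewise for columns. Call the first $r-2$ groups *anchors*. Call the $2s$ indices in the last two groups *special*, and let $o(i)\in\{1,2\}$ indicate the group of a special index $i$.

Split the special rows as evenly as possible into $k$ types. Give each type its own set of $k$ anchor groups. These sets can be disjoint because $k^2\le r-2$. Define vectors in $\mathbb R^{r-2}$ as follows.

- For a special row $i$, the vector $x_i$ equals $1/(4\sqrt k)$ on the groups of its type and zero elsewhere.
- For a special column $j$, the vector $y_j$ has independent coordinates, uniform on $[-1/(4k),1/(4k)]$, on the $k^2$ assigned groups. It is zero elsewhere.

All these vectors have norm at most $1/4$. Let $u_i,v_j$ be independent uniform signs.

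Define $n\times r$ matrices $F,F'$. An index in anchor group $g$ has row $(e_g,0)$ in both. A special index has row $(x_i,u_ie_{o(i)})$ in $F$, or $(y_j,v_je_{o(j)})$ in $F'$. All other rows vanish. With $\omega=1/(16k^3)$, set
$$M=F\begin{pmatrix}I_{r-2}&0\\0&\omega H\end{pmatrix}F'^T,\qquad H=\begin{pmatrix}1&1\\1&1\end{pmatrix}\ \text{ or }\ H=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$

Each of $F/\sqrt s$ and $F'/\sqrt s$ is within $\sqrt2/4$ of a matrix with orthonormal columns. Its singular values therefore lie in $[1/2,3/2]$. The two choices of $H$ give ranks $r-1$ and $r$, and the condition number is at most $9/\omega\le\kappa$. The squared row norms of the singular factors are at most
$$\frac{17}{16}\cdot\frac4s\le\frac{\mu(r-1)}n .$$
So every matrix in either prior is admissible.

**Hiding the signs.** The only random entries are the values $y_{jg}$, seen in anchor rows of special columns, and the special entries
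$$M_{ij}=\langle x_i,y_j\rangle+\omega S_{ij},\qquad S_{ij}=u_iv_jH_{o(i)o(j)} .$$
Call a revealed special entry $(i,j)$ *covered* if both of the following hold:

1. No other special row of the type of $i$ is revealed in column $j$.
2. Some anchor group of that type has no revealed entry in column $j$.

For the first such group $g$, the variable $y_{jg}$ enters no observation except $M_{ij}$. Its contribution there is uniform on $[-a,a]$, where $a=1/(16k^{3/2})$. The two shifts of this law by $\pm\omega$ have a common part of mass $1-\omega/a=1-k^{-3/2}$.

Condition on $E$ and on all other coordinates of the $y_j$. Each covered entry can then be generated by tossing an independent coin, and consulting $S_{ij}$ only with probability $k^{-3/2}$.

Call a revealed special entry *exposed* if it is uncovered or if its coin calls for $S_{ij}$. The data are generated from $E$, the coins, the exposed signs and independent randomness, by a rule that does not involve $H$. If the exposed entries form a forest, their signs are independent and uniform under both priors. The total variation distance is therefore at most the probability that the exposed entries contain a cycle.

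**Counting cycles.** Condition on two special entries $(i,j)$ and $(i',j)$ being revealed. The probability that $(i,j)$ is exposed is at most
$$\mathbf 1\{i,i'\text{ have the same type}\}+\frac\lambda k+\big(1-(1-p)^s\big)^k+k^{-3/2}.$$
Since $(1-p)^s\ge e^{-\lambda}\ge k^{-1/2}$, the third term is at most $e^{-\sqrt k}$.

For $i\ne i'$, let $Q_{ii'}$ be the expected number of columns in which both rows are exposed, and put $Q_{ii}=0$. The entries of $Q$ are at most $2sp^2$. Each row shares its type with at most $2s/k$ others, so the row sums of $Q$ are at most $\lambda^2\chi$, where
$$\chi=(2+\lambda)/k+e^{-\sqrt k}.$$
Exposure is independent across columns. The expected number of cycles is thus at most
$$\sum_{\ell\ge2}\operatorname{tr}Q^\ell\le\lambda^2\sum_{\ell\ge2}(\lambda^2\chi)^{\ell-1}.\tag{16}$$
This is at most $1/10$ when $k_0$ is large.

It remains to treat $k<k_0$, in which case $\min\{\kappa,r\}$ is bounded by an absolute constant. Take $x_i=y_j=0$ and $\omega=1$. The nonzero singular values then belong to $\{s,\sqrt2s,2s\}$, so the condition number is at most $2$. Declare every revealed special entry exposed. Bound (16) holds with $\chi=1$, and it is at most $1/10$ for small $c$. ∎
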